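# The Lasso Recovers Large Feedback Networks in Graphical Continuous Lyapunov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graphical continuous Lyapunov model describes independent equilibrium observations of an Ornstein–Uhlenbeck process with a sparse drift matrix. The existing guarantee for learning this matrix with the lasso rests on an irrepresentability condition which, near diagonal drift matrices, excludes every directed cycle. We show that the lasso nevertheless recovers large random networks with feedback. Suppose each of $p$ nodes has about $k$ interactions of size $\beta$, where $\log p\lesssim k\le p^\gamma$ and $\gamma<1/3$. If $k\beta$ is small and the nodes have unequal variances, the lasso misses a fixed fraction of the edges for every tuning parameter. If $k\beta$ is large, $\ell_1$-minimization recovers the drift matrix exactly from the equilibrium covariance. When two-cycles are rare, this holds at any coupling strength at which the network is uniformly stable, and the noise variances may be unknown. When $k\beta^2$ is small, every edge may lie on a two-cycle. For $\beta\asymp k^{-1/2}$, the Direct Lyapunov Lasso has vanishing relative error once $n\gg p$, a constrained variant needs only $n\gg k^2\log p$, and a screened variant finds the exact graph from order $k^3\log p$ samples.

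## 1 Introduction

Many biological systems contain feedback loops and can be measured only once. Fitch (2019) and Varando and Hansen (2020) model such data as independent draws $X_1,\dots,X_n\in\mathbb R^p$ from the equilibrium of
$$\mathrm dX(t)=MX(t)\,\mathrm dt+C^{1/2}\,\mathrm dW(t).$$
If the drift matrix $M$ is stable and the volatility matrix $C$ is positive definite, the equilibrium is $N(0,\Sigma)$, where
$$M\Sigma+\Sigma M^\top+C=0. \tag{1.1}$$
The causal graph has the edge $j\to i$ when $i\ne j$ and $M_{ij}\ne0$. Equation (1.1) does not determine $M$, since $M+A\Sigma^{-1}$ is another solution for every skew-symmetric $A$. We ask whether a convex sparsity penalty selects the true solution when the graph has cycles.

### 1.1 Recovery by $\ell_1$-Regularization

With $\hat\Sigma=n^{-1}\sum_iX_iX_i^\top$, the *Direct Lyapunov Lasso* solves
$$\min_M\ \tfrac12\|M\hat\Sigma+\hat\Sigma M^\top+C\|_F^2+\lambda\|M\|_1. \tag{1.2}$$
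Dettling, Drton and Kolar (2024) prove that it recovers a support of size $d$ from order $dp$ samples if $C$ is known and an irrepresentability condition holds. They also show how demanding the condition is. Near a diagonal drift matrix, with $C=2I$, it requires each edge to point to a node with faster decay, so the graph must be acyclic. Belaustegui et al. (2024) study the corresponding linear program on random networks with ten nodes and report poor results without prior information on the edges.

We prove that large networks behave differently. Success of the $\ell_1$-penalty is governed by the $\ell_1$-norm $k\beta$ of the interactions at a node. For centered weights, stability is governed by their $\ell_2$-norm $\sqrt k\,\beta$. In the resulting range $1/k\lesssim\beta\lesssim1/\sqrt k$, recovery needs neither acyclicity nor an ordering of the decay rates.

Other work on cyclic models mainly concerns identifiability given the graph (Dettling et al., 2023; Garcez Vicente and Salehkaleybar, 2026; Schwank and Drton, 2026). Améndola et al. (2025) determine which acyclic graphs can be distinguished. Unknown cyclic graphs can be learned under non-Gaussian noise (Recke and Hansen, 2026) or from trajectories (Bento et al., 2010). Pernice and Rotter (2013) observed numerically, in a related model, that $\ell_1$-minimization can orient a sparse random network. We know of no earlier family of large cyclic graphs for which an $\ell_1$-method has been proved to succeed on Gaussian equilibrium data.

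### 1.2 Organization of the Paper

Section 2 defines the networks, and Section 3 states the recovery guarantees. Section 4 shows that the threshold has the correct order and that irrepresentability can fail above it. The proofs are in Appendices A–D.

### 1.3 Motivating Example

**Example 1.1.** Let $C=2I$ and $M_{ii}=-d_i$, and consider an edge $j\to i$. Adding a multiple of
$$\Delta=(e_ie_j^\top-e_je_i^\top)\Sigma^{-1} \tag{1.3}$$
to $M$ preserves (1.1). To first order, this move shrinks the edge at rate $d_j$ and creates its reverse at rate $d_i$. It also creates about $2k$ entries of order $\beta$, which join $i$ to the neighbors of $j$ and $j$ to those of $i$. The $\ell_1$-norm thus changes at rate $d_i-d_j$ plus a positive term of order $k\beta$. On a fixed graph with $\beta\to0$, only the order of the rates matters. In a large network, $k\beta$ can be of order $\sqrt k$. This heuristic concerns one direction, whereas a proof must control all of them at once.

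### 1.4 Notation

The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. We write $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_{\rm op}$ for the spectral norm and $\|\cdot\|_{\rm row}$ for the maximal absolute row sum. Row $x$ of $M$ is $M_{x\cdot}$. Constants implied by $\lesssim$ and $O(\cdot)$ depend only on the quantities $\kappa,\gamma,\mu$ fixed below.

## 2 Random Drift Matrices

Fix $\kappa\ge1$, $0<\gamma<1/3$ and a distribution $\mu$ on $[1/\kappa,\kappa]^2$. Let $(\xi,\xi')$ be an exchangeable random pair in $[-1,1]^2\setminus\{(0,0)\}$, whose distribution may vary with $p$.

**Definition 2.1.** Draw $(d_i,c_i)$, $i=1,\dots,p$, independently from $\mu$. Independently, *link* each pair $\{i,j\}$ with probability $k/p$, and for each link let $(B_{ij},B_{ji})$ be an independent copy of $\beta(\xi,\xi')$. All other entries of $B$ are zero. Set
$$M^*=B-\operatorname{diag}(d_1,\dots,d_p),\qquad C=\operatorname{diag}(c_1,\dots,c_p).$$

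A link is *reciprocal* if it is a two-cycle, which has probability $\varrho=\mathbb P(\xi\xi'\ne0)$. Simple graphs correspond to $\varrho=0$. The model of May (1972), with independent bounded entries, has $\varrho=O(k/p)$. Fully reciprocal networks, as in Allesina and Tang (2012), have $\varrho=1$.

Let $v_i=c_i/(2d_i)$ be the variance of node $i$ without interactions. Throughout, $K$ is a sufficiently large constant depending only on $\kappa,\gamma,\mu$, and we assume
$$K\log p\le k\le p^\gamma,\qquad k\beta^2\le\kappa,\qquad \inf_{v\in\operatorname{supp}(v_1)}\mathbb E|v\xi+v_1\xi'|\ge1/\kappa. \tag{2.1}$$
The graph is then strongly connected with probability tending to one, so every edge lies on a directed cycle.

Let $\mathcal E$ be the event that $M^*$ is stable, $\|M^*\|_{\rm op}\le\kappa$, and its equilibrium covariance satisfies $\|\Sigma^*\|_{\rm op}\le\kappa$. A statement holds *with high probability on $\mathcal E$* if the probability that $\mathcal E$ occurs and the statement fails is $O(1/p)$.

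**Remark 2.2.** For fixed distributions, the last condition in (2.1) holds for large $\kappa$ unless $v\xi+v_1\xi'=0$ almost surely for some $v$ in the support. This forces $v_1\equiv v$ and $\xi'=-\xi$. In that case $\Sigma^*=vI$ contains no information about the graph.

If $\mathbb E\xi=0$, then $\|B\|_{\rm op}\lesssim\beta\sqrt k$ with probability $1-O(1/p)$. This follows from Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13), applied to each triangle of $B$. For large $\kappa$, the event $\mathcal E$ therefore has probability $1-O(1/p)$ whenever $\beta\sqrt k$ is below a constant determined by $\mu$.

## 3 Consistent Recovery above the Threshold

In this section we assume that
$$k\beta\ge K$$
and that at least one of the following holds:

- **(I)** Two-cycles are rare: $\varrho\le1/K$.
- **(II)** The coupling is moderate: $k\beta^2\le1/K$.

If $C$ is unknown, the time scale cannot be identified, and the target is $M^\circ=pM^*/|\operatorname{tr}M^*|$.

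**Theorem 3.1.** *The following statements hold with high probability on $\mathcal E$.*

*a) The matrix $M^*$ is the unique minimizer of $\|M\|_1$ subject to $M\Sigma^*+\Sigma^*M^\top+C=0$.*

*b) Under (I), the matrix $M^\circ$ is the unique minimizer of $\|M\|_1$ subject to $\operatorname{tr}M=-p$ and $M\Sigma^*+\Sigma^*M^\top$ being diagonal.*

No lower bound on individual edge weights is needed. By part b), one linear program returns the graph and, up to a common factor, all weights, decay rates and noise variances. Some restriction on reciprocity is necessary there. If $M^*$ is symmetric and $C=2I$, then $\Sigma^*=-(M^*)^{-1}$, and every positive rescaling of the rows of $M^*$ solves (1.1) with a diagonal volatility matrix.

For finite samples we also consider a convex program in the style of Cai et al. (2011):
$$\min_M\|M\|_1\quad\text{subject to}\quad\|M\hat\Sigma+\hat\Sigma M^\top+C\|_\infty\le\lambda,\quad\max_x\|M_{x\cdot}\|_2\le\kappa^2. \tag{3.1}$$
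Its version for unknown $C$ imposes the first constraint only off the diagonal and adds $\operatorname{tr}M=-p$. We measure errors relative to $pk\beta$, which is the order of $\|B\|_1$.

**Theorem 3.2.** *The following statements hold with high probability on $\mathcal E$.*

*a) If $n\ge p/(k\beta^2)^2$ and $\lambda=\beta\sqrt{p/n}$, then every solution of the Direct Lyapunov Lasso (1.2) satisfies*
$$\frac{\|\hat M-M^*\|_1}{pk\beta}\lesssim\frac1{k\beta^2}\sqrt{\frac pn}.$$

*b) If $n\ge\beta^{-4}\log p$ and $\lambda=K\sqrt{(\log p)/n}$, then (3.1) is feasible and every solution satisfies*
$$\frac{\|\hat M-M^*\|_1}{pk\beta}\lesssim\frac1{\beta^2}\sqrt{\frac{\log p}n}.$$
*Under (I), the same holds for the version with unknown $C$, with $M^\circ$ in place of $M^*$.*

Suppose the nonzero weights of the target have absolute value at least $a\beta$ for a constant $a>0$. Thresholding $\hat M$ at $a\beta/2$ then misclassifies at most a constant times $pk$ times the relative error many entries; compare Meinshausen and Yu (2009). The thresholded lasso is therefore exactly correct once $n$ is large enough. For $\beta\asymp k^{-1/2}$, the number of mistakes is a vanishing fraction of the number of edges when $n\gg p$ in a), and when $n\gg k^2\log p$ in b). The latter is the order familiar from the graphical lasso (Ravikumar et al., 2011). For comparison, the sample size $dp$ from Section 1.1 is here of order $kp^2$.

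A screening step gives exact recovery in high dimensions.

**Theorem 3.3.** *Suppose that $\varrho=0$ or (II) holds, that $\xi\xi'\ge0$, and that nonzero values of $|\xi|$ are at least $1/\kappa$. Let $n\ge K(k/\beta)^2\log p$ and $\lambda=K\sqrt{(\log p)/n}$. Add to (3.1) the constraint that $M_{xy}=0$ whenever $x\neq y$ and $|\hat\Sigma_{xy}|<\beta^{3/2}$. With high probability on $\mathcal E$, the program is feasible and every feasible point satisfies*
$$\max_{x\ne y}|\hat M_{xy}-M^*_{xy}|\lesssim\frac1\beta\sqrt{\frac{\log p}n}.$$
*Moreover, thresholding at $\beta/(2\kappa)$ recovers the graph and all edge signs.*

**Proof (sketch).** We establish a null space property (Cohen et al., 2009) for the symmetrized support. Let $\Delta$ be the difference of two solutions of (1.1). For two neighbors $x,y$ of a node $j$, entry $(x,y)$ of the equation says that $\Delta_{xj}\Sigma^*_{jy}+\Delta_{yj}\Sigma^*_{jx}$ is cancelled by other terms. These are $k^2$ equations in $k$ unknowns, and they amplify the $\ell_1$-norm of the unknowns by $k\beta$. An entry of $\Delta$ off the symmetrized support has much smaller total weight in such equations. This count resembles expander arguments in compressed sensing (Berinde et al., 2008; Dasarathy et al., 2015).

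Here, however, the measurements depend on the signal, and under strong coupling some of the other terms are as large as the main ones. We compare only parents with parents, and children with children of nearly equal decay rate. The system then becomes triangular up to small errors. Appendix A contains this deterministic argument, Appendix B verifies its hypotheses, and Appendix C completes the proofs. ∎

## 4 Weak Interactions and the Irrepresentability Condition

The requirement on $k\beta$ is sharp up to a constant.

**Theorem 4.1.** *Suppose $v_1$ is not constant and $k\beta\le1/K$. With probability $1-O(1/p)$, the matrix $M^*$ is stable and at least a fraction $1/K$ of its edges are absent from every solution of (1.2). This holds simultaneously for all $\lambda>0$ and all symmetric $\hat\Sigma$ with $\|\hat\Sigma-\Sigma^*\|_{\rm row}\le1/K$. The same edges are absent from the solutions of both programs in Theorem 3.1.*

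Below the threshold, more data and subsequent thresholding thus do not help. Above it, success is not explained by irrepresentability. Let $S$ be the support of $M^*$, and let $\Gamma$ be the Gram matrix of the map $\Delta\mapsto\Delta\Sigma^*+\Sigma^*\Delta^\top$. The condition of Dettling, Drton and Kolar (2024) requires that $\Gamma_{SS}$ be invertible and $\|\Gamma_{S^cS}\Gamma_{SS}^{-1}\|_{\rm row}<1$.

**Proposition 4.2.** *Suppose $v_1$ is not constant, $\varrho\le1/2$, $k\beta\ge K$ and (II) holds. Then the irrepresentability condition fails with high probability on $\mathcal E$.*

Both results are proved in Appendix D.

## 5 Conclusion

The ordering condition that restricts the lasso near diagonal drift matrices disappears once the total interaction strength at a node is large. The $\ell_1$-penalty then recovers strongly connected networks from Gaussian equilibrium data alone, including networks with two-cycles and, when two-cycles are rare, with unknown noise variances.

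Our analysis locates the threshold only up to a constant, and we do not claim that the powers of $k$ in the sample sizes are optimal. Bounded degrees, degrees beyond $p^{1/3}$, and strongly coupled networks with many two-cycles remain open.

## A Deterministic Result on Recovery

Appendices A–C work under the assumptions of Section 3, separately for (I) and (II). In the appendices we write $\Sigma=\Sigma^*$ and $J=M^*\Sigma$. By (1.1),
$$J_{xy}=-J_{yx}\quad(x\ne y),\qquad J_{xx}=-c_x/2.$$

Put $\delta=1/K$. We may take $p$ large, so that $\beta$, $1/(k\beta)$ and $(\log p)/k$ are all at most $\delta$. A small constant $\varepsilon$ is chosen before $K$. In the proofs, implied constants never depend on $K$. Until $\varepsilon$ is fixed, dependence on it is shown by a subscript.

Let $N(j)$ be the set of nodes linked to $j$, and let
$$\bar S=\{(x,y):x=y\text{ or }y\in N(x)\}.$$
A *wedge* is a triple $(x,j,y)$ with distinct $x,y\in N(j)$. If neither of its links is reciprocal, we call it a *collider* when $x\to j\leftarrow y$ and a *fork* when $x\leftarrow j\to y$.

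We partition each $N(j)$ into *classes*. Under (II), $N(j)$ is a single class. Under (I), the parents of $j$ form the *parent class*. The remaining neighbors $x$ form *child classes*, according to the interval containing $d_x$ in a fixed finite partition of $[1/\kappa,\kappa]$ into intervals of length at most $\varepsilon$.

The next proposition lists all that we use about the network. It is proved in Appendix B.

**Proposition A.1.** *The following hold with high probability on $\mathcal E$.*

**(P1)** *Every node has at most $2k$ neighbors, and two nodes have $O(1)$ common neighbors. Under (I), every node has $O(\delta k)$ reciprocal links.*

**(P2)** *We have $|\Sigma_{xy}|\lesssim\beta$ for $x\ne y$, and $|\Sigma_{xy}|\lesssim\beta^2$ off $\bar S$. For $a\ne x$, the sum $\sum_{y\in N(x)}|\Sigma_{ay}|$ is $O(1)$ if $a\in N(x)$ and $O(\beta)$ otherwise.*

**(P3)** *Every class $\mathcal K\subseteq N(j)$ satisfies $|\mathcal K|\gtrsim_\varepsilon k$ and $\sum_{y\in\mathcal K}|\Sigma_{jy}|\gtrsim\beta|\mathcal K|$.*

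**(P4)** *For every wedge $(x,j,y)$ and every $a\notin\{x,j\}$,*
$$|J_{xy}|\lesssim\beta^2\chi+r_{xjy},\qquad|\Sigma_{ay}|\lesssim\beta^3\psi+r_{axjy},$$
*where*
$$(\chi,\psi)=\begin{cases}(0,0)&\text{for a collider},\\ (|d_x-d_y|+\delta,\ \mathbf 1\{x\to a\})&\text{for a fork},\\ (1,1)&\text{otherwise}.\end{cases}$$
*The remainders are nonnegative. With all unsummed indices fixed, they satisfy*
$$\sum_yr_{xjy},\ \ \sum_xr_{xjy}\lesssim\delta k\beta^2,\qquad\sum_{j,y}r_{axjy},\ \sum_{\substack{a,y\\a\in N(x)}}r_{axjy},\ \sum_{\substack{a,x\\a\in N(x)}}r_{axjy}\lesssim\delta k\beta.$$

**(P5)** *Under (I), every $\theta\in\mathbb R^p$ with $\sum_xd_x\theta_x=0$ satisfies*
$$k\beta\|\theta\|_1\lesssim\sum_x\sum_{y\in N(x)}|\theta_x-\theta_y|\,|J_{xy}|.$$

Within a class we use the following inequality.

**Lemma A.2.** *Let $u,f\in\mathbb R^m$ with $F=\|f\|_1>0$ and $\|f\|_\infty\le F/4$. Set $t_x=\sum_{y\ne x}|u_xf_y+u_yf_x|$. Then*
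$$|u_x|\le\frac2F\Big(t_x+\frac{|f_x|}F\|t\|_1\Big).$$

**Proof.** Let $s=\operatorname{sign}(f)$ and $U=s^\top u$. The number
$$\rho_x=\sum_{y\ne x}s_y(u_xf_y+u_yf_x)=(F-2|f_x|)u_x+f_xU$$
has absolute value at most $t_x$. Multiplying by $s_x/(F-2|f_x|)$ and summing gives
$$U\Big(1+\sum_x\frac{|f_x|}{F-2|f_x|}\Big)=\sum_x\frac{s_x\rho_x}{F-2|f_x|}.$$
The bracket is at least 2, and the right side is at most $2\|t\|_1/F$ in absolute value. Hence $|U|\le\|t\|_1/F$. Now solve the first display for $u_x$. ∎

For a symmetric matrix $L$, define
$$\|L\|_w=\frac1{k\beta}\sum_{\text{wedges }(x,j,y)}|L_{xy}|+\sum_x\sum_{y\in N(x)}|L_{xy}|+k\beta\sum_x|L_{xx}|. \tag{A.1}$$

**Theorem A.3.** *Assume (P1)–(P5). Let $\Delta\in\mathbb R^{p\times p}$ and $L=\Delta\Sigma+\Sigma\Delta^\top$.*

*a) We have*
$$\|\Delta_{\bar S}\|_1\le\tfrac13\|\Delta_{\bar S^c}\|_1+O(\|L\|_w).$$
*If (I) holds and $\operatorname{tr}\Delta=0$, the last sum in (A.1) may be omitted.*

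*b) If $\varrho=0$ or (II) holds, and $\Delta$ is supported on $\bar S$, then*
$$\max_{x\ne y}|\Delta_{xy}|\lesssim\|L\|_\infty/\beta,\qquad\|\Delta\|_{\rm row}\lesssim k\|L\|_\infty/\beta.$$

**Proof.** Write $\Delta=\operatorname{diag}(\theta)M^*+H$ with $\theta_x=-\Delta_{xx}/d_x$. Then $H$ has zero diagonal and agrees with $\Delta$ off $\bar S$. Moreover,
$$L_{xy}=(\theta_x-\theta_y)J_{xy}+(H\Sigma)_{xy}+(H\Sigma)_{yx}\quad(x\ne y), \tag{A.2}$$
$$L_{xx}=-c_x\theta_x+2(H\Sigma)_{xx}. \tag{A.3}$$

*Step 1: one class.* For a wedge, put
$$e_{xjy}=|\theta_x||J_{xy}|+\sum_{a\notin\{x,j\}}|H_{xa}||\Sigma_{ay}|.$$
By (A.2),
$$|H_{xj}\Sigma_{jy}+H_{yj}\Sigma_{jx}|\le|L_{xy}|+e_{xjy}+e_{yjx}.$$
Apply Lemma A.2 in a class $\mathcal K\subseteq N(j)$, with $u_x=H_{xj}$ and $f_y=\Sigma_{jy}$. By (P2) and (P3), we obtain for $q\in\{1,\infty\}$ that
$$\big\|(H_{xj})_{x\in\mathcal K}\big\|_q\lesssim\frac1{\beta|\mathcal K|}\Big\|\Big(\sum_{y\in\mathcal K\setminus x}\big(|L_{xy}|+e_{xjy}+e_{yjx}\big)\Big)_{x\in\mathcal K}\Big\|_q. \tag{A.4}$$

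*Step 2: summing over classes.* Let
$$h=\|H_{\bar S}\|_1,\qquad\bar h=\|H_{\bar S^c}\|_1,\qquad\vartheta=k\beta\|\theta\|_1,$$
and denote the three terms of (A.1) by $\Lambda_2,\Lambda_1,\Lambda_0$, in this order. We sum (A.4) with $q=1$. The terms $e_{xjy}$ and $e_{yjx}$ have the same total. By (P3) and (P4), the entries of $L$ and the remainders together contribute $O_\varepsilon(\mathcal R)$, where
$$\mathcal R=\Lambda_2+\delta(h+\bar h+\vartheta).$$
It remains to count the terms involving $\chi$ and $\psi$.

Under (II), each $x$ starts $O(k^2)$ wedges. The $\chi$-terms contribute $O(\vartheta)$, and the $\psi$-terms contribute $O(k\beta^2(h+\bar h))=O(\mathcal R)$.

Under (I), split $h=h_{\rm pa}+h_{\rm ch}$, where $h_{\rm pa}$ collects the entries $H_{xj}$ with $x\to j$. A wedge within a parent class is a collider unless it has a reciprocal link. By (P1), each $x$ starts only $O(\delta k^2)$ wedges with such a link. Hence $h_{\rm pa}=O_\varepsilon(\mathcal R)$.

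A wedge within a child class is a fork with $|d_x-d_y|\le\varepsilon$. Each $x$ belongs to at most $2k$ classes, and (A.4) averages within each of them. The $\chi$-terms thus contribute $O((\varepsilon+\delta)\vartheta)$, with a constant independent of $\varepsilon$. The $\psi$-terms involve only entries $H_{xa}$ with $x\to a$, so they contribute $O(k\beta^2h_{\rm pa})=O_\varepsilon(\mathcal R)$.

Setting $\varepsilon_0=\varepsilon$ under (I) and $\varepsilon_0=1$ under (II), we have shown
$$h\le O_\varepsilon(\mathcal R)+O(\varepsilon_0\vartheta). \tag{A.5}$$

*Step 3: the row factors.* By (A.3) and (P2), using $k\beta^3\lesssim\delta$,
$$\vartheta\lesssim\Lambda_0+k\beta^2h+\delta\bar h. \tag{A.6}$$
If (I) holds and $\operatorname{tr}\Delta=0$, then $\sum_xd_x\theta_x=0$. In this case (P5), (A.2) and (P2) give the alternative bound
$$\vartheta\lesssim\Lambda_1+\sum_{x}\sum_{a\neq x}|H_{xa}|\sum_{y\in N(x)}|\Sigma_{ay}|\lesssim\Lambda_1+h+\delta\bar h. \tag{A.7}$$
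Insert (A.6) or (A.7) into (A.5), and note that $\varepsilon_0k\beta^2\lesssim\varepsilon+\delta$. With $\Lambda=\Lambda_2+\Lambda_0$ or $\Lambda=\Lambda_2+\Lambda_1$, respectively,
$$h\le O_\varepsilon\big(\Lambda+\delta(h+\bar h)\big)+O(\varepsilon h).$$
Fix $\varepsilon$ small and then take $K$ large. The terms in $h$ are absorbed, and $h+\vartheta\lesssim\Lambda+\delta\bar h$. Since $\|M^*_{x\cdot}\|_1\lesssim k\beta$, we have $\|\Delta_{\bar S}\|_1\lesssim h+\vartheta$. This proves a).

*Step 4: the maximum norm.* For b), take maxima in (A.4) with $q=\infty$. Redefine $h,h_{\rm pa},h_{\rm ch}$ as maxima, and set
$$\bar h=0,\qquad\vartheta=\beta\|\theta\|_\infty,\qquad\Lambda_2=\|L\|_\infty/\beta,\qquad\Lambda_0=\beta\|L\|_\infty.$$
Now only $a\in N(x)$ occurs in $e_{xjy}$. The remainders in $e_{xjy}$ and $e_{yjx}$ are controlled by the first two and the last two sums in (P4), so they again contribute $O_\varepsilon(\mathcal R)$.

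Under (II), the $\chi$- and $\psi$-terms contribute $O(\vartheta+k\beta^2h)$. If $\varrho=0$, they vanish in parent classes and contribute $O((\varepsilon+\delta)\vartheta+k\beta^2h_{\rm pa})$ in child classes. Thus (A.5) and (A.6) hold with the new meanings. They yield $h\lesssim\|L\|_\infty/\beta$ and $\|\theta\|_\infty\lesssim k\|L\|_\infty$, which imply b). ∎

## B Probabilistic Analysis

We prove Proposition A.1 by removing nodes from a resolvent, a standard technique in random matrix theory (e.g., Erdős et al., 2013). The vanishing terms in (P4) are an approximate form of the fact that nodes not joined by a trek are uncorrelated (Varando and Hansen, 2020).

Let $\zeta=(1-3\gamma)/4$. For large $p$,
$$p^{\zeta-1/2}k^{3/2}\le p^{-\zeta}\le\delta. \tag{B.1}$$

**Lemma B.1.** *Let a random set $N$ contain each node independently with probability at most $k/p$, and let $f\in[0,\infty)^p$ be independent of $N$. For every $A>0$, with probability at least $1-p^{-A}$,*
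$$\sum_{y\in N}f_y\le(A/\zeta)\|f\|_\infty+e\,p^{\zeta-1}k\|f\|_1.$$

**Proof.** Condition on $f\ne0$. Let $t$ be the right side and $m=k\|f\|_1/p$. Chernoff's inequality bounds the failure probability by $(em/t)^{t/\|f\|_\infty}\le(p^{-\zeta})^{A/\zeta}$. ∎

We use the lemma polynomially many times, with $A$ a large absolute constant, so all its conclusions hold simultaneously with probability $1-O(1/p)$. Only afterwards do we intersect with $\mathcal E$. In particular, we never condition on $\mathcal E$.

The degree bounds in (P1) follow from Chernoff's inequality. The bound on common neighbors is Lemma B.1 with $N=N(x)$ and $f$ the indicator of $N(y)\setminus x$.

### B.1 Resolvents

Let $\mathcal Z$ be the boundary of $\{z:\operatorname{Re}z\le0,\ |z|\le2\kappa\}$. Put
$$R(z)=(z-M^*)^{-1},\qquad\Phi(z)=R(z)CR(-z)^\top.$$
For $z=\mathrm i\omega$, equation (1.1) gives $RCR^{\mathsf H}=R\Sigma+\Sigma R^{\mathsf H}$, so $\|R\|_{\rm op}\le2\kappa^2$ on $\mathcal E$. For $|z|=2\kappa$ we have $\|R\|_{\rm op}\le1/\kappa$. The contour encloses the spectrum of $M^*$ but no eigenvalue of $-M^*$. Therefore
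$$\Sigma=\frac1{2\pi\mathrm i}\oint_{\mathcal Z}\Phi(z)\,\mathrm dz,\qquad J=\frac1{2\pi\mathrm i}\oint_{\mathcal Z}z\,\Phi(z)\,\mathrm dz. \tag{B.2}$$

Define
$$G(z)=\begin{pmatrix}z-M^*&-C\\0&-z-M^{*\top}\end{pmatrix}^{-1}=\begin{pmatrix}R(z)&\Phi(z)\\0&R(-z)^\top\end{pmatrix}.$$
We group the two coordinates of each node. Then $G_{xy}$ is an upper triangular $2\times2$ block with upper right entry $\Phi_{xy}$, and we write $|G_{xy}|$ for its norm. Let $\mathbf B_{xy}=\operatorname{diag}(B_{xy},B_{yx})$.

A superscript $(T)$ means that the nodes in $T$ are deleted before inverting, and sums omit deleted nodes. The matrix $G^{(T)}$ is independent of all links at nodes of $T$. For $a,y\ne x$, the Schur complement formulas are
$$G^{(T)}_{xy}=G^{(T)}_{xx}\sum_b\mathbf B_{xb}G^{(Tx)}_{by},\qquad G^{(T)}_{ax}=\sum_bG^{(Tx)}_{ab}\mathbf B_{bx}G^{(T)}_{xx}, \tag{B.3}$$
$$G^{(T)}_{ay}=G^{(Tx)}_{ay}+G^{(T)}_{ax}\big(G^{(T)}_{xx}\big)^{-1}G^{(T)}_{xy}. \tag{B.4}$$

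We apply Lemma B.1 at the points of a symmetric net of mesh $p^{-5}$ in $\mathcal Z\cup(-\mathcal Z)$. The net avoids the countably many points that are, with positive probability, eigenvalues of a principal submatrix of $M^*$. Once a resolvent is bounded on the net, it is bounded and Lipschitz on the contour. All estimates then extend to the contour, because they have at most $p^2$ terms and right sides of order at least $\beta^4\ge p^{-2}$.

**Lemma B.2.** *With high probability on $\mathcal E$, for all $z\in\mathcal Z\cup(-\mathcal Z)$, all $|T|\le2$ and all $x$,*
$$\|R^{(T)}(z)\|_{\rm op}\lesssim1,\qquad R_{xx}(z)=(z+d_x)^{-1}+O(\delta).$$

**Proof.** The norm bound holds for $T=\emptyset$. Assume it for $T$, take $x\notin T$, and let $Q=R^{(Tx)}(z)$. Then
$$1/R^{(T)}_{xx}=z+d_x-\sum_{a,b\in N(x)}B_{xa}Q_{ab}B_{bx}.$$
Terms with $a=b$ come from reciprocal links. Their sum is $O(\delta\|Q\|_{\rm op})$ under either (I) or (II).

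For the other terms, let $\Xi=\sum_{a\ne b\in N(x)}|Q_{ab}|$. Draw a uniformly random set $U$ of nodes and put $f_a=\sum_{b\in N(x)\setminus U}|Q_{ab}|$. Rows and columns of $Q$ have $\ell_1$-norm at most $\sqrt p\,\|Q\|_{\rm op}$. Hence $\|f\|_1\lesssim k\sqrt p\,\|Q\|_{\rm op}$, and Lemma B.1 gives $\|f\|_\infty\lesssim\|Q\|_{\rm op}$. Given $U$, the set $N(x)\cap U$ is independent of $f$. A second application yields
$$\sum_{a\in N(x)\cap U}f_a\lesssim(1+p^{\zeta-1/2}k^2)\|Q\|_{\rm op}\lesssim\delta k\|Q\|_{\rm op}.$$
Given the network, the left side is at most $\Xi$ and has mean $\Xi/4$. It is therefore at least $\Xi/8$ with probability at least $1/8$. So $\Xi\lesssim\delta k\|Q\|_{\rm op}$, with a failure probability at most eight times as large.

As $k\beta^2\lesssim1$, we obtain $1/R^{(T)}_{xx}=z+d_x+O(\delta\|Q\|_{\rm op})$. The scalar form of (B.4) gives
$$\|Q\|_{\rm op}\lesssim1+1/|R^{(T)}_{xx}|\lesssim1+\delta\|Q\|_{\rm op},$$
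so $\|Q\|_{\rm op}\lesssim1$. The second claim follows since $|z+d_x|\ge1/\kappa$. ∎

Consequently $\|G^{(T)}\|_{\rm op}\lesssim1$ for $|T|\le2$. For $|T|\le1$, the Schur complement also gives
$$\big(G^{(T)}_{xx}\big)^{-1}=\begin{pmatrix}z+d_x&-c_x\\0&-z+d_x\end{pmatrix}+O(k\beta^2)=O(1). \tag{B.5}$$

### B.2 Links

Let $|T|\le1$. Lemma B.1 gives
$$\sum_{b\in N(x)}\big(|G^{(Tx)}_{ab}|+|G^{(Tx)}_{ba}|\big)\lesssim1. \tag{B.6}$$
By (B.3), (B.6) and the operator norm bound,
$$|G^{(T)}_{xy}|\lesssim\beta\quad(x\ne y),\qquad\sum_{y\ne x}\big(|G^{(T)}_{xy}|^2+|G^{(T)}_{yx}|^2\big)\lesssim k\beta^2. \tag{B.7}$$
The off-diagonal part of each row and column of $G^{(x)}$ thus has maximum $O(\beta)$ and $\ell_1$-norm $O(\beta\sqrt{kp})$. Applying Lemma B.1 again and using (B.1), we get for $a\ne x$ that
$$\sum_{b\in N(x)\setminus a}\big(|G^{(x)}_{ab}|+|G^{(x)}_{ba}|\big)\lesssim\beta. \tag{B.8}$$
By (B.4), $G^{(x)}_{yy}=G_{yy}+O(\beta^2)$. Together with (B.3) and (B.8), this yields
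$$G_{xy}=G_{xx}\mathbf B_{xy}G_{yy}+O(\beta^2)\qquad(x\ne y). \tag{B.9}$$

*Proof of (P2).* The entrywise bounds follow from (B.9) and (B.2). For the sums, use $|G_{ay}|\lesssim|G^{(x)}_{ay}|+\beta|G_{ax}|$ and (B.8). The total is $O(1+k\beta^2)$ if $a\in N(x)$, and $O(\beta+k\beta^3)$ otherwise. ∎

The function $\omega\mapsto\Phi_{yy}(\mathrm i\omega)$ is even and at least $\kappa^{-1}(|\omega|+\kappa)^{-2}$. For $d\in[1/\kappa,\kappa]$, it follows that
$$\sigma_y(d):=\int_{\mathbb R}\frac{d\,\Phi_{yy}(\mathrm i\omega)}{\omega^2+d^2}\frac{\mathrm d\omega}{2\pi}\gtrsim1,\qquad\tau_y(d):=\int_{\mathbb R}\frac{\omega^2\,\Phi_{yy}(\mathrm i\omega)}{\omega^2+d^2}\frac{\mathrm d\omega}{2\pi}\gtrsim1.$$
By (B.9) and Lemma B.2,
$$\Phi_{xy}=\frac{B_{xy}\Phi_{yy}}{d_x+z}+\frac{B_{yx}\Phi_{xx}}{d_y-z}+O(\delta\beta).$$
The two explicit terms are $O(|z|^{-3})$ at infinity, and all their poles in the left half-plane lie inside $\mathcal Z$. Their integrals in (B.2) can therefore be moved to the imaginary axis. This gives
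$$\begin{aligned}\Sigma_{xy}&=B_{xy}\sigma_y(d_x)+B_{yx}\sigma_x(d_y)+O(\delta\beta),\\ J_{xy}&=B_{xy}\tau_y(d_x)-B_{yx}\tau_x(d_y)+O(\delta\beta).\end{aligned} \tag{B.10}$$
Under (II), equation (B.5) gives $\Phi_{xx}=c_x/(d_x^2-z^2)+O(\delta)$ on $\mathcal Z$, and hence
$$\Sigma_{xx}=v_x+O(\delta),\qquad\Sigma_{xy}=\frac{B_{xy}v_y+B_{yx}v_x}{d_x+d_y}+O(\delta\beta). \tag{B.11}$$

*Proof of (P3).* Under (II), condition on $(d_j,c_j)$. The variables $|B_{jy}v_y+B_{yj}v_j|$ are independent over $y$, bounded by $O(\beta)$, and have mean $\gtrsim k\beta/p$ by (2.1). Chernoff's inequality and (B.11) give the claim.

Under (I), condition (2.1) implies $\mathbb E|\xi|\gtrsim1$, so $\mathbb E[|\xi|\mathbf 1\{\xi'=0\}]\gtrsim1$. Intervals of probability zero almost surely contain no $d_x$. For an interval of probability $\alpha>0$, Chernoff's inequality shows that the child class has size of order $\alpha k$ and total weight $\sum_y|B_{yj}|\gtrsim\alpha k\beta$. Here $K$ is large in terms of the finitely many values of $\alpha$. Likewise, the non-reciprocal parents of $j$ have total weight $\gtrsim k\beta$. Now apply (B.10). ∎

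*Proof of (P5).* Call a link strong if it is not reciprocal and its weight has absolute value at least $a_0\beta$. For a small constant $a_0$, the strong links form an Erdős–Rényi graph with edge probability $q\gtrsim k/p$. On each of them, $|J_{xy}|\gtrsim\beta$ by (B.10).

By Chernoff's inequality and a union bound, every set $U$ is joined to its complement by at least $q|U|(p-|U|)/2$ strong links. Integrating over the level sets of $\theta$ gives
$$\sum_{\{x,y\}\text{ strong}}|\theta_x-\theta_y|\gtrsim\frac kp\sum_{x,y}|\theta_x-\theta_y|\gtrsim k\|\theta\|_1.$$
The last step uses $\theta_x=\sum_yd_y(\theta_x-\theta_y)/\sum_yd_y$. ∎

### B.3 Wedges

*Proof of (P4).* For a wedge $(x,j,y)$ and $a\notin\{x,j\}$, let
$$\Pi=G_{xx}\mathbf B_{xj}G_{jj}\mathbf B_{jy}G_{yy}.$$
Define $r_{xjy}$ and $r_{axjy}$ as the arc-length integrals over $\mathcal Z$ of $|G_{xy}-\Pi|$ and $|G_{ay}-G_{aa}\mathbf B_{ax}\Pi|$, respectively.

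*Step 1: the main terms.* We always have $|\Pi|\lesssim\beta^2$, which gives the case $(\chi,\psi)=(1,1)$. For a collider, $\mathbf B_{xj}$ is a multiple of $e_2e_2^\top$ and $\mathbf B_{jy}$ is a multiple of $e_1e_1^\top$. Since $G_{jj}$ is upper triangular, $\Pi=0$. For a fork,
$$\Pi=B_{xj}B_{yj}\,R_{xx}(z)\,\Phi_{jj}(z)\,R_{yy}(-z)\,e_1e_2^\top.$$
Then $\mathbf B_{ax}\Pi=B_{ax}\Pi$, which vanishes unless $x\to a$. By Lemma B.2, the contribution of $\Pi$ to $J_{xy}$ is
$$\frac{B_{xj}B_{yj}}{2\pi\mathrm i}\oint_{\mathcal Z}\frac{z\,\Phi_{jj}(z)}{(d_x+z)(d_y-z)}\,\mathrm dz+O(\delta\beta^2).$$
The integral is Lipschitz in $d_y$. It vanishes when $d_y=d_x$, because it can be moved to the imaginary axis, where the integrand is odd. This gives the stated values for a fork.

*Step 2: the remainders $r_{xjy}$.* Removing $j$ in (B.4) and using (B.9) gives
$$|G_{xy}-\Pi|\lesssim|G^{(j)}_{xy}|+\beta^3.$$
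By (B.8), the sum over $x$ or over $y$ is $O(\beta+k\beta^3)=O(\delta k\beta^2)$.

*Step 3: the remainders $r_{axjy}$.* Removing $x$ instead gives
$$|G_{ay}-G_{aa}\mathbf B_{ax}\Pi|\lesssim|G^{(x)}_{ay}|+\beta|G_{xy}-\Pi|+\beta^4.$$
In each of the three required sums, the last two terms contribute $O(\delta k^2\beta^3+k^2\beta^4)=O(\delta k\beta)$. To treat the first term, define for distinct $x,a,j$
$$F^x(a,j)=\sum_{y\in N(j)\setminus x}\big(|G^{(x)}_{ay}|+|G^{(x)}_{ya}|\big).$$
This array is independent of the links at $x$. Removing $j$ changes each summand by $O(\beta^2)$, so (B.6) gives $F^x(a,j)\lesssim1+k\beta^2\lesssim1$. By (P1) and (B.7), the row and column sums of $F^x$ are $O(k(1+\beta\sqrt{kp}))$. Lemma B.1 and (B.1) now give
$$\sum_{j\in N(x)\setminus a}F^x(a,j),\ \ \sum_{a\in N(x)\setminus j}F^x(a,j)\ \lesssim\ 1+p^{\zeta-1}k^2\big(1+\beta\sqrt{kp}\big)\lesssim\delta k\beta. \tag{B.12}$$
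This proves the first two sums.

For the third, compare both $G^{(x)}$ and $G^{(j)}$ with $G^{(xj)}$ through (B.4):
$$|G^{(x)}_{ay}|\lesssim|G^{(j)}_{ay}|+\beta|G^{(x)}_{aj}|+\beta|G^{(j)}_{xy}|.$$
Sum over $x\in N(j)\setminus y$ and $a\in N(x)\setminus j$. The first term contributes at most $\sum_{x\in N(j)\setminus y}F^j(y,x)\lesssim\delta k\beta$ by (B.12). The other two contribute $O(k\beta^2)=O(\delta k\beta)$ by (B.8). This completes the proof of Proposition A.1. ∎

## C Proofs of the Recovery Guarantees

We work on the event of Proposition A.1. Let $\Delta$ be the difference between a candidate and the target, which is $M^*$ or $M^\circ$. Since the target is supported on $\bar S$, the $\ell_1$-norm of the candidate exceeds that of the target by at least
$$D(\Delta)=\|\Delta_{\bar S^c}\|_1-\|\Delta_{\bar S}\|_1.$$
With $L=\Delta\Sigma+\Sigma\Delta^\top$, Theorem A.3 a) can be rewritten as
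$$\|\Delta\|_1\le2D(\Delta)+O(\|L\|_w). \tag{C.1}$$
When $C$ is unknown, $\operatorname{tr}\Delta=0$, and we omit the diagonal term from $\|\cdot\|_w$.

**Proof of Theorem 3.1.** The target is feasible. Any minimizer has $\|L\|_w=0$ and $D(\Delta)\le0$, so $\Delta=0$ by (C.1). ∎

For finite samples we use a standard bound (Wainwright, 2019, Chapter 6). For an $m$-dimensional Gaussian vector whose covariance has bounded spectral norm, the sample covariance has spectral error
$$O\big(\sqrt{(m+t)/n}+(m+t)/n\big)$$
with probability at least $1-2e^{-t}$.

Put $E=\hat\Sigma-\Sigma$, $\eta=\sqrt{(\log p)/n}$ and $W=M^*E+EM^{*\top}$. Thus $W$ is the residual of $M^*$ in the sample Lyapunov equation. Let $s=\lceil7k^2\rceil$. All our sample sizes satisfy $n\gtrsim k^2\log p$. Apply the bound to pairs of coordinates of $(X,M^*X)$ and to all subvectors of $X$ of length at most $2s$. With probability $1-O(1/p)$,
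$$\|E\|_\infty+\|W\|_\infty\lesssim\eta,\qquad\max_{|I|\le2s}\|E_{II}\|_{\rm op}\lesssim k\eta. \tag{C.2}$$
Split a vector $u$ into blocks of $s$ coordinates in order of decreasing magnitude. The Euclidean norms of the blocks sum to at most $\|u\|_2+\|u\|_1/\sqrt s$. Hence
$$\|E_{I\cdot}u\|_2\lesssim\eta\,(k\|u\|_2+\|u\|_1)\qquad(|I|\le s).$$

Write (A.1) as $\sum_{x,y}w_{xy}|L_{xy}|$ with $w$ symmetric. By (P1) and $k\beta^2\lesssim1$, each row of $w$ has at most $s$ nonzero entries, sum $O(k/\beta)$, and Euclidean norm $O(1/\beta)$. For $\hat L=\Delta\hat\Sigma+\hat\Sigma\Delta^\top$, it follows that
$$\|\hat L\|_w\lesssim\min\Big\{\frac{pk}\beta\|\hat L\|_\infty,\ \frac{\sqrt p}\beta\|\hat L\|_F\Big\}, \tag{C.3}$$
$$\|\hat L-L\|_w\lesssim\frac\eta\beta\Big(k\sum_x\|\Delta_{x\cdot}\|_2+\|\Delta\|_1\Big). \tag{C.4}$$

**Proof of Theorem 3.2.** a) The right side of (C.4) is $O(k\eta/\beta)\|\Delta\|_1$, and
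$$k\eta/\beta\lesssim k^{3/2}\sqrt{(\log p)/p}\to0.$$
This term is absorbed in (C.1). Together with (C.3), we obtain
$$D(\Delta)\ge\tfrac14\|\Delta\|_1-O(\sqrt p/\beta)\,\|\hat L\|_F.$$
Optimality of $\hat M$ gives
$$\tfrac12\|\hat L+W\|_F^2+\lambda D(\Delta)\le\tfrac12\|W\|_F^2,$$
and hence $\frac14\|\hat L\|_F^2+\lambda D(\Delta)\le\|W\|_F^2$. Since $n\gtrsim p$, we have $\|W\|_F\lesssim\sqrt p\,\|E\|_{\rm op}\lesssim p/\sqrt n$ with probability at least $1-2e^{-p}$. Combining these bounds and maximizing over $\|\hat L\|_F$ yields
$$\|\Delta\|_1\lesssim\frac{p^2}{n\lambda}+\frac{\lambda p}{\beta^2}.$$
Substituting $\lambda=\beta\sqrt{p/n}$ proves a).

b) The target is feasible by (C.2), because $\|M^*\|_{\rm op}\le\kappa$ and $p/|\operatorname{tr}M^*|\le\kappa$. Therefore $D(\Delta)\le0$, all rows of $\Delta$ have Euclidean norm at most $2\kappa^2$, and $|\hat L_{xy}|\le2\lambda$ for every entry that is used. By (C.1), (C.3) and (C.4),
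$$\|\Delta\|_1\lesssim\frac{pk\lambda}\beta+\frac\eta\beta\|\Delta\|_1.$$
Since $\eta/\beta\le\beta\to0$, the last term is absorbed, and b) follows. ∎

**Proof of Theorem 3.3.** The assumptions on the weights and (B.10) give $|\Sigma_{xy}|\gtrsim\beta$ on links. Off $\bar S$ we have $|\Sigma_{xy}|\lesssim\beta^2$. Also $\|E\|_\infty\lesssim\eta\le\beta^2$. The screening step therefore retains exactly $\bar S$, and $M^*$ is feasible.

For any feasible point, Theorem A.3 b) gives
$$\|L\|_\infty\le2\lambda+2\|E\|_\infty\|\Delta\|_{\rm row}\le2\lambda+O(k\eta/\beta)\|L\|_\infty.$$
As $k\eta/\beta\le K^{-1/2}$, we obtain $\|L\|_\infty\le4\lambda$. Applying Theorem A.3 b) once more,
$$\max_{x\ne y}|\Delta_{xy}|\lesssim\frac\lambda\beta\le\frac{\sqrt K}k\le\frac\beta{\sqrt K}.$$
For large $K$, the error is less than $\beta/(2\kappa)$. ∎

## D Proofs for Section 4

Since $v_1$ is not constant, there are two intervals at positive distance that both have positive probability under its law. Call an edge $j\to i$ *ascending* if $v_j$ lies in the lower interval and $v_i$ in the upper one. By exchangeability and Chernoff's inequality, with probability $1-O(1/p)$ a constant fraction of all edges are ascending. If $\varrho\le1/2$, some of these are not reciprocal.

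**Proof of Theorem 4.1.** With probability $1-O(1/p)$ all degrees are at most $2k$, so $\|B\|_{\rm row}$ and $\|B^\top\|_{\rm row}$ are at most $2\delta$. Duhamel's formula gives
$$\|e^{tM^*}\|_{\rm row}\le e^{-t/(2\kappa)},\qquad\|e^{tM^*}-e^{-t\operatorname{diag}(d)}\|_{\rm row}\le2\delta t\,e^{-t/(2\kappa)},$$
and likewise for the transposes. Thus $M^*$ is stable, and $\Sigma=\int_0^\infty e^{tM^*}Ce^{tM^{*\top}}\mathrm dt$ satisfies $\|\Sigma-\operatorname{diag}(v)\|_{\rm row}\lesssim\delta$. For every admissible $\hat\Sigma$, it follows that
$$\|\hat\Sigma^{-1}-\operatorname{diag}(v)^{-1}\|_{\rm row}\lesssim\delta.$$

Let $j\to i$ be ascending, and form $\Delta$ as in (1.3) with $\hat\Sigma$ in place of $\Sigma$. Then $\Delta\hat\Sigma+\hat\Sigma\Delta^\top=0$ and $\operatorname{tr}\Delta=0$. Moreover, $\Delta_{ij}=1/v_j+O(\delta)$, while the absolute values of all other entries sum to $1/v_i+O(\delta)$. For large $K$, the first quantity is strictly larger.

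If $\hat M_{ij}\ne0$, then for small $t>0$ the matrix $\hat M-t\operatorname{sign}(\hat M_{ij})\Delta$ has the same residual and trace as $\hat M$ and a smaller $\ell_1$-norm. So every solution has $\hat M_{ij}=0$. ∎

**Proof of Proposition 4.2.** The Gram matrix has entries
$$\Gamma_{(a,b),(i,j)}=2\cdot\mathbf 1\{a=i\}(\Sigma^2)_{bj}+2\Sigma_{aj}\Sigma_{ib}.$$
By (B.2), (B.7) and (B.11), each column of $\Sigma-\operatorname{diag}(v)$ has Euclidean norm $O(\sqrt\delta)$. Take an ascending edge $j\to i$ that is not reciprocal, so that $(i,j)\in S$ and $(j,i)\notin S$. Then
$$\Gamma_{(j,i),(i,j)}=2v_iv_j+O(\sqrt\delta),\qquad\max_{(a,b)\in S}|\Gamma_{(a,b),(i,j)}|\le2v_j^2+O(\sqrt\delta).$$
Irrepresentability would give $\Gamma_{(j,i),S}=u^\top\Gamma_{SS}$ for some $u$ with $\|u\|_1<1$. Reading off coordinate $(i,j)$ yields $v_iv_j\le v_j^2+O(\sqrt\delta)$. For large $K$, this contradicts $v_i-v_j\gtrsim1$. ∎
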